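\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumitem,xspace,fullpage}

\newcommand{\GR}{\textsc{Greedy}\xspace}
\newcommand{\Esc}{\textsc{Escape}\xspace}
\newcommand{\Least}{\textsc{Least}\xspace}
\newcommand{\Tilt}{\textsc{Tilt}\xspace}
\newcommand{\Stack}{\textsc{Stack}\xspace}
\newcommand{\Cover}{\textsc{Cover}\xspace}
\newcommand{\Pair}{\textsc{Pair}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\block}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf When is greedy optimal for jobs with favorite machines?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online makespan minimization on $m$ unrelated machines when every job attains its minimum processing time on at least $f$ of them, its \emph{favorite machines}. The greedy algorithm has competitive ratio $\frac{m+f-1}{f}$ in this model. We determine when this ratio is the best possible for deterministic algorithms.

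Greedy is exactly optimal if and only if $f=m-1$ or $f=m\le3$. As $m$ grows, it is optimal up to a vanishing additive term in precisely two regimes: when $f/m\to1$ with $f<m$, and when $f/m\to\frac12$ with $m\ge2f+2$. The first regime comes from a lower bound of $3-\frac{f+1}{m}$ for all $f<m$. The second one ends at a \emph{sharp threshold}: the optimal ratio is at least $3$ if $m\ge2f+2$, and at most $3-c$ otherwise, for an absolute constant $c>0$.
\end{abstract}

\section{Introduction}
In online makespan minimization, jobs are presented one at a time, and each must be placed on one of $m$ machines before the next is seen. The natural algorithm, \GR, puts every job where it finishes first. On \emph{identical} machines its standing is well understood. It is optimal for $m\le3$, it is not optimal for $m\ge4$, and for large $m$ it can be beaten by a constant.

\citet{CPX} introduced the \emph{$f$-favorite machines} model, in which processing times are arbitrary except that every job has at least $f$ fastest machines. They found the competitive ratio of \GR to be
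\[
G(m,f):=\frac{m+f-1}{f},
\]
and showed that the optimal deterministic ratio $\rho(m,f)$ grows logarithmically in $m/f$. So \GR is a poor choice when $f$ is much smaller than $m$. These bounds do not say whether it is a good choice when favorites are plentiful, as in the following examples.

\begin{example}[Almost identical machines]\label{ex:almost}
The machines of a cluster are identical, but each job is slowed down on at most $k$ of them, so $f=m-k$. Do the improvements on \GR for identical machines survive when $k$ is small?
\end{example}

\begin{example}[Half of the machines]\label{ex:half}
On two equal groups of identical machines, such as CPUs and GPUs, a ratio of $1+\sqrt3$ is achievable \citep{CYZ}. If each job may prefer its own half of the machines, the only bound listed by \citet[Figure~1]{CPX} is the ratio $3-\frac2m$ of \GR. Can one stay away from $3$?
\end{example}

Both are instances of one question: \emph{for which $m$ and $f$ is \GR optimal?}

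\subsection{Our contributions and connections with prior work}
We answer this question for deterministic algorithms, both exactly and asymptotically.
\begin{quote}
(\emph{Exact optimality}, Theorem~\ref{thm:exact}) We have $\rho(m,f)=G(m,f)$ if and only if $f=m-1$ or $f=m\le3$.

(\emph{Asymptotic optimality}, Theorem~\ref{thm:asymptotic}) Let $m\to\infty$ and $f/m\to\alpha$. Then $G(m,f)-\rho(m,f)\to0$ if and only if either $\alpha=1$ and eventually $f<m$, or $\alpha=\frac12$ and eventually $m\ge2f+2$.
\end{quote}
Each of the two regimes borders on a jump of the optimal ratio (see Table~\ref{tab}).

\paragraph{The jump at $f=m$.}
For every $1\le k<m$ we obtain (Theorem~\ref{thm:LB})
\[
2+\frac{k-1}{m}\ \le\ \rho(m,m-k)\ \le\ 2+\frac{k-1}{m-k},
\]
where the upper bound is that of \GR. For fixed $k$ this determines the optimal ratio up to $O(1/m^2)$. The answer in Example~\ref{ex:almost} is therefore negative: one non-favorite machine per job raises the ratio from at most $1.923$ to exactly $2$. For $m/2<f<m$, the best earlier lower bounds that we know of are inherited from identical machines and are below $2$.

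\paragraph{The jump at $f=m/2$.}
There is an absolute constant $c>0$ such that $\rho(m,f)\le3-c$ whenever $m\le2f+1$, while $\rho(m,f)\ge3$ for all other pairs (Theorem~\ref{thm:threshold}). So the answer in Example~\ref{ex:half} is positive, and it becomes negative if each job loses a single favorite.

Our lower bounds are explicit. Our improvements on \GR, including the constant $c$, come from a limit argument. They are small, and we do not compute them.

\begin{table}[tb]
\centering
\begin{tabular}{lll}
\hline
Case & \GR & Optimal deterministic ratio\\
\hline
$f=m$ & $2-1/m$ & $\le1.923$ \citep{Albers}\\
$f=m-1$ & $2$ & $=2$\\
$f=m-k$, $k\ge2$ & $2+(k-1)/f$ & $\ge2+(k-1)/m$, and below \GR\\
$m=2f$ & $3-1/f$ & $\le3-c$\\
$m=2f+1$ & $3$ & $\le3-c$\\
$m=2f+2$ & $3+1/f$ & $\ge3$\\
\hline
\end{tabular}
\caption{The ratio of \GR and the optimal ratio.}
\label{tab}
\end{table}

\paragraph{Relations with prior work.}
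Our upper bounds start from the invariant of \citet{CPX} that the $f$ largest loads sum to at most the total minimum processing time. We add a rule that makes this invariant slack unless the instance is very rigid, and then break the rigid instances with further rules. Using nearly favorite machines is also suggested in their Section~5. Unbalancing a schedule on purpose, and counting jobs longer than half the optimum, are ideas from identical machines \citep{GW,BFKV,Albers}. Lower bounds made of geometrically growing rounds come from the same literature \citep{FKT,Rudin}. Our lower bound of $3$ is a simple adaptation of the halving argument of \citet{ANR}.

\subsection{Related work}
\noindent\emph{Identical machines.}
The ratio $2-\frac1m$ of \GR is due to \citet{Graham}. It is optimal for $m\le3$ \citep{FKT} and for no $m\ge4$ \citep{GW}. \citet{BFKV} gave the first bound that stays away from $2$. \citet{Albers} achieved $1.923$ for every $m$, and \citet{FW} achieved $1.9201$ as $m\to\infty$, against a lower bound of $1.88$ \citep{Rudin}. See \citet{Janke} for recent progress on four machines.

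\smallskip\noindent\emph{Unrelated machines and restricted assignment.}
The optimal ratio is $\Theta(\log m)$ in both models \citep{ANR,AAFPW}, and \citet{Caragiannis} improved the constant for unrelated machines. \citet{LLP} survey structured families of eligible sets.

\smallskip\noindent\emph{Two types of machines.}
\citet{Imreh} and \citet{CYZ} give constant ratios for two groups of identical machines. Their algorithms use the fixed partition into groups, which is not available here.

\section{Model and preliminary definitions}
\paragraph{The favorite machines setting.}
Job $j$ takes time $p_{ji}>0$ on machine $i$. Its \emph{size} is $p_j=\min_ip_{ji}$, and its set of favorites $F_j=\{i:p_{ji}=p_j\}$ has at least $f$ elements. We write $k:=m-f$ throughout. The competitive ratio of an algorithm is the supremum, over all job sequences, of its makespan divided by the optimal makespan. We let $\rho(m,f)$ be the infimum of this ratio over deterministic online algorithms that know $m$ and $f$.

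\paragraph{The gap of \GR.}
\citet[Section~3.1]{CPX} prove that \GR is $G(m,f)$-competitive. Their matching instance is written for $f$ dividing $m$, so we give one for all pairs in Appendix~\ref{app}. Define
\[
\Delta(m,f):=G(m,f)-\rho(m,f)\ge0 .
\]
A sequence of pairs $(m,f)$ is \emph{tight} if $\Delta(m,f)\to0$ along it. Constant sequences are allowed, and such a sequence is tight exactly when \GR is optimal for that pair. We write $x^+$ for $\max\{x,0\}$.

\section{Lower bounds}
In this section we prove the two lower bounds that make \GR asymptotically optimal. Both constructions end in the same way.

\block{\emph{Final round} on a set $U$ of $f+1$ machines: Release $f$ jobs that take time $1$ on $U$ and $3$ elsewhere. If they are placed on $f$ distinct machines of $U$, release one more job that takes time $1$ on these $f$ machines and $3$ elsewhere.}

In the final round, every algorithm either runs a job for time $3$ or puts two jobs on one machine of $U$. Offline, the jobs of this round fit on $U$ with makespan $1$.

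\subsection{Fewer than half of the machines are favorites}
\begin{theorem}\label{thm:LB3}
If $m\ge2f+2$, then $\rho(m,f)\ge3$.
\end{theorem}
\begin{proof}
Release $f+1$ jobs, each taking time $1$ on the machines that are still empty and $3$ on the others. Unless some load reaches $3$, they occupy a set $U$ of $f+1$ distinct machines. The final round on $U$ then forces a load of at least $3$. The optimum is $1$, since the first $f+1$ jobs can go to distinct machines outside $U$.
\end{proof}

\subsection{Almost all machines are favorites}
\begin{theorem}\label{thm:LB}
If $f<m$, then $\rho(m,f)\ge2+\frac{k-1}{m}=3-\frac{f+1}{m}$. Consequently $\Delta(m,f)\le\frac{k(k-1)}{fm}$.
\end{theorem}

For $k=1$ the final round on all machines proves the theorem. For $k\ge2$, let $\delta=\frac{k-1}{m}$ and $q=1+\frac1\delta$. We release rounds of $f+1$ jobs whose size grows by a factor $q$ per round. The next lemma says that the optimum can store all past rounds on any $k-1$ machines.

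\begin{lemma}\label{lem:pack}
Consider finitely many items, with at most $f+1$ items of length $s_t=(1+\delta)q^{-t}$ for each $t\ge1$. They fit into $k-1$ bins of capacity $1$.
\end{lemma}
\begin{proof}
We have $s_t\le s_1=\delta$ and $(f+1)\delta=(k-1)(1-\delta)$. Hence
\[
(f+1)\sum_{u\ge1}s_u=(k-1)(1-\delta^2),\qquad (f+1)\sum_{u>t}s_u=(k-1)(1-\delta)s_t .
\]
Pack the items from longest to shortest. When an item of length $s_t$ is considered, the average content of a bin is at most $1-\delta^2-(1-\delta)s_t\le1-s_t$. So some bin has room for it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Suppose that an algorithm has ratio at most $2+\gamma$, where $0\le\gamma<\delta$. In each round we use the current job size as the unit, so all loads are divided by $q$ between rounds. A machine is \emph{heavy} in a round if its load at the start of the round exceeds $\gamma$, and \emph{light} otherwise. Let $h$ be the number of heavy machines.

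As long as $h\le f$, we play the following round. Choose a set $X$ of $k$ light machines and a machine $z\in X$, keeping the previous $z$ if it is still light. Let $Y$ consist of the other $f$ machines. Release
\begin{itemize}
\item $f$ jobs that take time $1$ on $Y$ and $1+\delta$ elsewhere, and
\item one \emph{extra} job that takes time $1$ on $Y\cup\{z\}$ and $1+\delta$ elsewhere.
\end{itemize}
These jobs fit on $Y\cup\{z\}$ with makespan $1$, and by Lemma~\ref{lem:pack} all earlier jobs fit on $X\setminus\{z\}$. The algorithm must therefore keep every load at most $2+\gamma$. So a light machine of $Y$ receives at most two jobs in this round, and any other machine receives at most one.

A machine is heavy in the next round if its load now exceeds $\gamma q$, and $\gamma q<1+\gamma$. This happens if it is heavy and receives a job, if it receives two jobs, or if it runs a job for time $1+\delta$. Call the round \emph{exceptional} if $z$ receives the extra job and stays light. Disregard the extra job in that case, and disregard the first job on each of the $f-h$ light machines of $Y$. The remaining jobs lie on distinct machines, all heavy in the next round. Hence the next round has at least $(f+1)-(f-h)=h+1$ heavy machines, or at least $h$ if this round is exceptional.

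In consecutive exceptional rounds $z$ does not change, and its load evolves by $x\mapsto(x+1)/q$. This iteration converges to $\delta>\gamma$, so every run of exceptional rounds is finite. We thus reach a round with a set $U$ of $f+1$ heavy machines.

Now play the final round on $U$. Some load exceeds $2+\gamma$. The optimum is $1$, because the earlier jobs fit on the $k-1$ machines outside $U$. This is a contradiction.
\end{proof}

\section{Algorithms better than Greedy}
This section gives four algorithms, one for each part of the following theorem.

\begin{theorem}\label{thm:UB}
A sequence of pairs $(m,f)$ is not tight in any of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $k/f\to\delta$ with $1<\delta<\infty$;
\item the sequence is constant and $2\le k\le f$;
\item $f\to\infty$ and $k\in\{f,f+1\}$;
\item $f\to\infty$ and $k/f\to\delta$ with $0<\delta<1$.
\end{enumerate}
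\end{theorem}

\subsection{A general scheme}
The algorithms have a parameter $\eps>0$ and aim at the ratio $R$, where
\[
R:=G(m,f)-\eps^4,\qquad H:=R-1,\qquad\text{so that}\quad m=fH+1+\eps^4f .
\]
When job $j$ arrives, let $l_i$ be the load of machine $i$, let $c_i=l_i+p_{ji}$ be the completion time of $j$ on $i$, and let $\lambda_j$ be the $f$th largest load. We also use the lower bound
\[
T_j:=\max\Big\{\frac{p_1+\dots+p_j}{m},\,p_1,\dots,p_j\Big\}
\]
on the optimum. Both $\lambda_j$ and $T_j$ are non-decreasing in $j$.

\block{\emph{General scheme:} Place job $j$ by the first rule that applies.
\begin{enumerate}
\item \Esc: Use any machine $i$ such that
\[
(c_i-\lambda_j)^+\le p_j-\eps p_{ji}\qquad\text{and}\qquad
c_i\le\begin{cases}0.7\,T_j&\text{if }p_j\le0.6\,T_j,\\ 1.75\,T_j&\text{otherwise.}\end{cases}
\]
\item \emph{Special rules}, specified later. Each uses a favorite $i$ with $c_i\le RT_j$.
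\item \Least: Use a least loaded favorite.
\end{enumerate}}

We call \Esc and \Least the \emph{low} rules. A job placed by a low rule starts by time $\lambda_j$ and completes by time $\lambda_j+p_j$. For \Esc, this holds because its first condition forces $l_i<\lambda_j$.

\paragraph{Conventions.}
Every part of Theorem~\ref{thm:UB} is proved by contradiction. Given a tight sequence, choose $\eps\to0$ along it with $\eps^4>\Delta(m,f)$. Then $R<\rho(m,f)$, so the algorithm is not $R$-competitive. For each term, fix a shortest job sequence $1,\dots,n$ on which its ratio exceeds $R$. Fix also an optimal schedule, and scale the optimum to $1$. In particular, $T_j\le1$, and all loads are at most $R$ before job $n$.

All statements below are meant for sufficiently late terms of the sequence. Error terms $o(1)$ are uniform over jobs and machines, and \emph{almost all} means all but $o(f)$. In all four cases $m/f$ is bounded and $H$ is bounded below by a constant greater than $1$.

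Let $A$ consist of the $f$ most loaded machines at the end, and $B$ of the other $k$. Job $j$ is \emph{early} if $\lambda_j<3\eps$, and \emph{late} otherwise. The early jobs form a prefix $1,\dots,\tau$. Let $e_i$ be the load of machine $i$ after job $\tau$.

The key lemma shows that the algorithm leaves $B$ nearly empty, while the optimum fills $B$ almost entirely with early jobs.

\begin{lemma}\label{lem:rigid}
Job $n$ is placed by \Least, and all machines of $A$ have load greater than $H$ before it arrives. Moreover:
\begin{enumerate}[label=(\alph*)]
\item The final loads in $A$ sum to at most $m$. The jobs placed by \Esc create a total load of at most $\eps^3f$. At most $2\eps f$ machines of $B$ ever have load above $\eps^2$.
\item If a late job is not placed by \Esc, then all but at most $2\eps f$ machines of $A$ are among its favorites.
\item The late jobs that the optimum puts on $B$ have total size at most $4\eps f$.
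\item $\sum_{a\in A}e_a\ge k-6\eps f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only \Least can create a load above $R$. Thus it places job $n$, and every favorite of $n$ has load above $R-p_n\ge H$ at that time. This gives the first claim.

Let $S$ denote the sum of the $f$ largest loads. A job placed on a favorite increases $S$ by at most $p_j$. A job placed on $i$ by \Esc increases it by $(c_i-\lambda_j)^+\le p_j-\eps p_{ji}$. In particular,
\begin{equation}\label{eq:S}
S\le mT_j\qquad\text{after job $j$.}
\end{equation}
Let $V=\sum_jp_j\le m$, and let $E$ be the load created by \Esc. At the end,
\[
m-\eps^4f=fH+1<S\le V-\eps E .
\]
Hence $V\ge m-\eps^4f$ and $E\le\eps^3f$. The total load on $B$ is at most $V+E-S\le2\eps^3f$, and (a) follows.

Next, we claim that \Esc applies to a late job $j$ whenever some machine $b$ satisfies
\begin{equation}\label{eq:escape}
l_b\le\eps^2,\qquad p_{jb}\le1,\qquad p_j\ge(1-\eps)p_{jb}.
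\end{equation}
Indeed, $(c_b-\lambda_j)^+\le(p_{jb}-2\eps)^+\le(1-2\eps)p_{jb}\le p_j-\eps p_{jb}$. By \eqref{eq:S} we have $T_j\ge3\eps f/m$, so $c_b\le p_j+o(1)T_j$, and the second condition of \Esc holds as well.

A late job that is not placed by \Esc thus has no favorite of load at most $\eps^2$. At most $2\eps f$ of its favorites lie in $B$, which proves (b).

Now let $j$ be a late job that the optimum puts on $b\in B$. By \eqref{eq:escape}, either $j$ is placed by \Esc, or $l_b>\eps^2$, or $p_{jb}-p_j>\eps p_{jb}$. The jobs of these three kinds have total size at most $\eps^3f$, $2\eps f$ and $(m-V)/\eps\le\eps^3f$, respectively. This proves (c).

The jobs that the optimum puts on $A$ have total size at most $f$. So the early jobs have total size at least $V-f-4\eps f\ge k-5\eps f$. Subtracting the load on $B$ gives (d).
\end{proof}

A special rule is \emph{guarded} if it applies only when $\lambda_j\ge\sqrt\eps\,T_j$. An early job placed by a guarded rule completes by time $RT_j\le3R\sqrt\eps=o(1)$. An early job placed by a low rule completes by time $p_j+3\eps$. Hence, if all special rules are guarded, then
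\begin{equation}\label{eq:early}
e_i\le T_\tau+o(1)\le1+o(1)\qquad\text{for every machine $i$.}
\end{equation}
If moreover $k/f\to1$, then averaging in Lemma~\ref{lem:rigid}(d) gives
\begin{equation}\label{eq:one}
T_j=1-o(1)\ \text{ for all late $j$},\qquad e_a=1\pm o(1)\ \text{ for almost all $a\in A$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:UB}(i)]
Use no special rule. Lemma~\ref{lem:rigid}(d) and \eqref{eq:early} give $k/f\le1+o(1)$, contrary to $\delta>1$.
\end{proof}

\subsection{A fixed number of machines}
When $m$ is fixed, it is enough to avoid schedules that are almost perfectly level. We use one special rule.

\block{\Tilt: If $\lambda_j\ge\sqrt\eps\,T_j$, and \Least would leave the $f$ largest loads within $\eps T_j$ of each other, use a most loaded favorite $i$, provided that $c_i\le RT_j$.}

\begin{proof}[Proof of Theorem~\ref{thm:UB}(ii)]
Since $2\eps f<1$, all loads in $B$ are at most $\eps^2$, and every late job not placed by \Esc has $F_j=A$. The final loads in $A$ sum to more than
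\[
f(R-p_n)+p_n=fH+1+(f-1)(1-p_n).
\]
As $f\ge2$, Lemma~\ref{lem:rigid}(a) yields $p_n=1-O(\eps^4)$. It also shows that all loads in $A$ are $H+O(\eps^4)$ just before job $n$.

By \eqref{eq:early}, the late jobs before $n$ raise the $f$th largest load from at most $1+o(1)$ to more than $H$. Those placed by \Tilt do not change it, and those placed by \Esc raise it by $O(\eps^3)$ in total. So there is a last late job $\sigma<n$ placed by \Least, and right after it all loads in $A$ are $H\pm O(\eps^3)$. It follows that
\[
\lambda_\sigma=H-p_\sigma\pm o(1)\ge\sqrt\eps,\qquad T_\sigma\ge1-\tfrac1m-o(1),
\]
the latter by \eqref{eq:S}. Thus \Tilt can have failed for $\sigma$ only because of its last condition. Therefore
\begin{equation}\label{eq:psigma}
p_\sigma\ge RT_\sigma-H-o(1)\ge1-\frac{G(m,f)}{m}-o(1).
\end{equation}

\smallskip\noindent\textbf{Case 1 ($k=f$).}
By \eqref{eq:one}, both $T_\sigma$ and $\lambda_\sigma$ are at least $1-o(1)$. By \eqref{eq:psigma}, so is $p_\sigma$. Then $H\ge2-o(1)$, whereas $H<2-\frac1f$.

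\smallskip\noindent\textbf{Case 2 ($k<f$).}
Now $f\ge3$ and $m\ge5$. We have $G(m,f)/m<\frac12$, since $G(m,f)<3$ and $G(5,3)=\frac73$. Hence $p_\sigma$ exceeds $\frac12$ by a constant.

For $a\in A$, let $j_a\le\sigma$ be the job that first brings its load to at least $H-\eps$. This job is late by \eqref{eq:early}. We claim that its starting time $y$ is at most $\lambda_\sigma+\eps$. This is clear for a low rule. If $j_a$ is placed by \Tilt, then, as $f\ge3$, another machine $a'\in A$ has load in $[y-\eps,y]$ at that time. Since $y<H-\eps$, machine $a'$ receives a further job no later than $\sigma$. When the first such job arrives, $a'$ is less loaded than $a$, so the job is placed by a low rule. Hence $y-\eps\le\lambda_\sigma$.

Thus $j_a$ runs for time at least $H-2\eps-\lambda_\sigma\ge p_\sigma-o(1)>\frac12$. By Lemma~\ref{lem:rigid}(a) it is not placed by \Esc, so this time is its size. Together with $n$, we have $f+1$ late jobs of size greater than $\frac12$. The optimum puts one of them on $B$, contradicting Lemma~\ref{lem:rigid}(c).
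\end{proof}

\subsection{Stacking on high machines}
In the two remaining cases $f\to\infty$, and we must unbalance a constant fraction of the machines. Both algorithms use the following as their first special rule. It refers to \emph{open} machines. In Section~\ref{sec:half} all machines are open, and in Section~\ref{sec:middle} some will be closed.

\block{\Stack: If $\lambda_j\ge\sqrt\eps\,T_j$ and some open favorite $i$ satisfies $HT_j<l_i\le RT_j-p_j$, use a most loaded such favorite.}

A machine of $A$ \emph{crosses} when its load first exceeds $H$, and the job responsible is its \emph{crossing job}. Let $\omega=\sqrt{1/f+\eps^4}=o(1)$. A machine of $A$ is \emph{typical} if its final load is at most $H+\omega$ and its crossing job is not placed by \Esc.

\begin{lemma}\label{lem:cross}
Almost all machines of $A$ are typical. If a crossing job $j$ is placed by \Stack or \Least when more than $2\eps f$ typical machines have already crossed and are open, then $p_j>RT_j-H-\omega$.
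\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rigid}(a), the final loads in $A$ exceed $H$ by at most $\omega^2f$ in total. So at most $\omega f$ of them exceed $H+\omega$. A crossing job placed by \Esc has $1<c_i\le1.75T_j$ and $p_j>0.6T_j>\frac13$. There are thus at most $3\eps^3f$ such jobs.

For the second claim, if $j$ is placed by \Least, then $\lambda_j>H-1$. If it is placed by \Stack, then $\lambda_j\ge\sqrt\eps\,T_j$ and $T_j>H/R>\frac12$. In both cases $j$ is late and $\lambda_j\ge\sqrt\eps\,T_j$. By Lemma~\ref{lem:rigid}(b), it has an open favorite with load in $(H,H+\omega]$. If $H+\omega+p_j\le RT_j$, then \Stack would put $j$ on a machine that has already crossed, and $j$ would not be a crossing job.
\end{proof}

\subsection{Half of the machines are favorites}\label{sec:half}
The instance of Theorem~\ref{thm:LB3} needs $2f+2$ jobs that the optimum must put on distinct machines. With fewer machines, the adversary has to imitate one of these jobs by a pile of small ones. The next rule, applied after \Stack, prevents such a pile from forming.

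\block{\Cover: If $\lambda_j\ge\sqrt\eps\,T_j$, $p_j\le0.6T_j$, and some favorite has load in $[0.9T_j,1.1T_j]$, use such a favorite.}

\begin{proof}[Proof of Theorem~\ref{thm:UB}(iii)]
Here $H\to2$ and $R\to3$. Both special rules are guarded, so \eqref{eq:early} and \eqref{eq:one} hold. Crossing jobs are late and are never placed by \Cover. By Lemma~\ref{lem:cross}, almost all of them have size $1-o(1)$ and complete by time $H+\omega$, so they start by time $1+o(1)$.

Together with \eqref{eq:one}, this shows that almost every machine of $A$ has the following property: whenever a late job arrives, its load is either $1\pm o(1)$ or in $(H,H+\omega]$. By Lemma~\ref{lem:rigid}(b), every late job not placed by \Esc has such a favorite. If $p_j\le0.6T_j$ and $\lambda_j\ge\sqrt\eps$, this favorite qualifies for \Cover or for \Stack. Hence
\begin{equation}\label{eq:small}
\text{a late job $j$ placed by \Least has $p_j>0.6T_j$ or $\lambda_j<\sqrt\eps$.}
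\end{equation}

Call a job \emph{large} if its size exceeds $0.55$. By \eqref{eq:one}, a late job that is not large has $p_j\le0.6T_j$. We claim that a machine without large jobs has load at most $0.7$, and use induction over its jobs. An early job completes by time $0.55+o(1)$. A late job completes by time $0.7$ if it is placed by \Esc, and by time $\sqrt\eps+0.55$ if it is placed by \Least. The rules \Stack and \Cover do not use a machine of load at most $0.7$ for a late job. This proves the claim.

For $a\in A$, let $j_a<n$ be the job that first takes its load above $1.8$. This job is late. It completes too late for \Esc and \Cover, and it starts too early for \Stack. So it is placed by \Least and starts after time $0.8$. By the claim, $a$ already holds a large job. By \eqref{eq:small}, we have $p_{j_a}>0.6T_{j_a}$, so $j_a$ is large too. Likewise $p_n>0.6T_n$.

Thus $A$ holds at least $2f+1$ large jobs. The optimum puts large jobs on distinct machines, which is a contradiction if $m=2f$.

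If $m=2f+1$, there are no further large jobs, so all loads in $B$ are at most $0.7$. Among the $f+1$ jobs $j_a$ $(a\in A)$ and $n$, the optimum puts some job $j$ on a machine $b\in B$. When $j$ arrives, we have $c_b\le1.7\le1.75T_j$ and $\lambda_j+p_j>1.8$. Therefore
\[
(c_b-\lambda_j)^+\le p_j-0.1\le p_j-\eps p_{jb}.
\]
So \Esc applies to $j$, although $j$ was placed by \Least.
\end{proof}

\subsection{More than half of the machines are favorites}\label{sec:middle}
Let $k/f\to\delta\in(0,1)$, so that $H\to1+\delta$. The dangerous instance now gives almost every machine of $A$ one job of size about $\delta$, followed by one of size about $1$. We break it by pairing jobs of similar size. Fix $r>1$ so close to $1$ that
\begin{equation}\label{eq:r}
r<1+\delta,\qquad \frac{1+\delta}{r(1+r)}>\delta,\qquad r^2<1+r .
\end{equation}
The following rule is applied after \Stack. It is not guarded.

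\block{\Pair: If at least $k+1$ open machines have load in $[p_j/r,\,rp_j]$, use a favorite among them. A machine is \emph{closed} while its most recent job is one placed by \Pair, and open otherwise.}

Such a favorite exists because $j$ has at most $k$ non-favorites, and the job completes by time $(1+r)T_j\le RT_j$. We call the other open machines with load in this interval the \emph{witnesses} of $j$. There are at least $k=\Omega(f)$ of them. By Lemma~\ref{lem:rigid}(a):
\begin{quote}
$(\ast)$ If the loads of the witnesses exceed $\eps^2$, then at least $k-2\eps f$ witnesses lie in $A$. In particular, any set containing almost all of $A$ contains a witness.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:UB}(iv)]
If a crossing job $j$ is placed by \Pair, then $(1+r)p_j>H$. By \eqref{eq:r}, there is a constant $\delta'>\delta$ such that
\begin{equation}\label{eq:witness}
\text{the witnesses of such a job $j$ have loads in $(\delta',HT_j]$.}
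\end{equation}

\smallskip\noindent\emph{Step 1: The $f$th largest load is at most $\delta+o(1)$ until almost all of $A$ has crossed.}
The witnesses in \eqref{eq:witness} have not crossed yet. So by $(\ast)$, the last $k-o(f)$ machines of $A$ to cross do not cross by \Pair. They stay open afterwards, since \Pair only uses machines of load at most $r<H$.

Let $Z$ consist of the last $\lfloor2\eps f\rfloor+1$ typical machines to cross, and let $\sigma$ be the first of their crossing jobs. These jobs are placed by \Stack or \Least. Before $\sigma$, almost all of $A$ has crossed, including $k-o(f)$ typical machines that remain open. By \eqref{eq:S}, we have $T_\sigma=1-o(1)$. Lemma~\ref{lem:cross} now shows that the crossing jobs of $Z$ have size $1-o(1)$.

So the machines of $Z$ have load at most $\delta+o(1)$ when $\sigma$ arrives. Fewer than $|Z|$ machines of $B$ have load above $\eps^2$, and therefore
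\[
D:=\max\{\delta,\lambda_\sigma\}=\delta+o(1).
\]
Let $A'$ be the set of machines of $A$ that cross before $\sigma$. It contains almost all of $A$.

\smallskip\noindent\emph{Step 2: We have $e_a\le D$ for all $a\in A'$.}
Before $\sigma$, no low rule uses a machine of load above $D$, and no special rule uses a closed machine. This has two consequences for $a\in A'$.
\begin{enumerate}[label=(\Alph*)]
\item If \Pair leaves $a$ with load above $D$, then $a$ crosses with that job. Otherwise it would receive no further job before $\sigma$.
\item If $a$ has load in $(D,HT_j]$ right after some job $j$, then it later crosses by \Pair. Indeed, its next job arrives before $\sigma$ and cannot be placed by a low rule or by \Stack, so (A) applies.
\end{enumerate}
Suppose that some machine of $A'$ crosses by \Pair, and consider the last job for which this happens. By $(\ast)$, this job has a witness in $A'$. By \eqref{eq:witness} and (B), the witness crosses by \Pair even later, a contradiction. So no machine of $A'$ crosses by \Pair, and the situations in (A) and (B) never occur.

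Now suppose that $e_a>D$ for some $a\in A'$, and let $j$ be the last early job on $a$. It is not placed by \Stack, which is guarded. If it is placed by \Pair, we are in situation (A). If it is placed by a low rule, then $\delta<e_a\le p_j+3\eps\le HT_j$, and we are in situation (B). This completes Step~2.

\smallskip\noindent\emph{Step 3: The early jobs would have been paired.}
All $e_i$ are at most $R$. By Step~2 and Lemma~\ref{lem:rigid}(d), there is a set $A''$, containing almost all of $A$, on which $e_a=\delta\pm o(1)$. For $a\in A''$, let $j_a$ be its last early job.

Suppose that some $j_a$ is placed by \Pair, and take the latest such job. Its witnesses have loads between
\[
\frac{\delta}{r(1+r)}-o(1)\qquad\text{and}\qquad\frac{r^2\delta}{1+r}+o(1).
\]
By \eqref{eq:r}, these loads are bounded away from both $0$ and $\delta$. By $(\ast)$, some witness $a'$ lies in $A''$, and so it receives further early jobs. Its load is too high for an early job to reach it by a low rule or by \Stack. Hence $j_{a'}$ is a later job placed by \Pair, a contradiction.

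So every $j_a$ is placed by a low rule, and has size $\delta\pm o(1)$. By Lemma~\ref{lem:rigid}(a), only $o(f)$ of these jobs are placed by \Esc. Since $\delta<1$, at least $k+2$ of them are placed by \Least. When the last of these arrives, the machines of the others are open and have load $\delta\pm o(1)$. Thus \Pair applies to this job, although it was placed by \Least.
\end{proof}

\section{The optimality of Greedy}
We now combine the lower and upper bounds.

\begin{theorem}\label{thm:exact}
For $1\le f\le m$, \GR is an optimal deterministic algorithm if and only if $f=m-1$ or $f=m\le3$.
\end{theorem}
\begin{proof}
For $k=0$ the machines are identical, and \GR is optimal exactly for $m\le3$ \citep{FKT,GW}. For $k=1$, Theorem~\ref{thm:LB} gives $\Delta(m,f)=0$. For $k\ge2$, apply Theorem~\ref{thm:UB} to the constant sequence, using part (i) if $k>f$ and part (ii) otherwise.
\end{proof}

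\begin{theorem}\label{thm:threshold}
There is a constant $c>0$ such that $\rho(m,f)\le3-c$ whenever $m\le2f+1$. If $m\ge2f+2$, then $\rho(m,f)\ge3$.
\end{theorem}
\begin{proof}
The second claim is Theorem~\ref{thm:LB3}. For the first, the case $m=1$ is trivial. Since $\rho(m,f)$ is non-increasing in $f$, we may then assume $m\in\{2f,2f+1\}$. Every such pair has $\rho(m,f)<3$, because $G(2f,f)<3$, and $\rho(2f+1,f)<G(2f+1,f)=3$ by Theorem~\ref{thm:exact}. If the supremum over these pairs were $3$, they would contain a tight sequence with $f\to\infty$, contrary to Theorem~\ref{thm:UB}(iii).
\end{proof}

\begin{theorem}\label{thm:asymptotic}
A sequence with $m\to\infty$ and $f/m\to\alpha$ is tight if and only if either $\alpha=1$ and eventually $f<m$, or $\alpha=\frac12$ and eventually $m\ge2f+2$.
\end{theorem}
\begin{proof}
The two conditions are sufficient by Theorems~\ref{thm:LB} and~\ref{thm:LB3}, respectively.

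Conversely, consider a tight sequence. We have $\alpha>0$, since $\rho(m,f)=O(\log\frac mf)$ as $m/f\to\infty$ \citep[Section~3.3]{CPX}, while $G(m,f)\ge m/f$. Parts (i) and (iv) of Theorem~\ref{thm:UB} exclude $0<\alpha<\frac12$ and $\frac12<\alpha<1$. If $\alpha=\frac12$, then $G(m,f)\to3$, and Theorem~\ref{thm:threshold} forces $m\ge2f+2$ eventually. If $\alpha=1$, then $G(m,f)\to2$, and the bound $\rho(m,m)\le1.923$ of \citet{Albers} forces $f<m$ eventually.
\end{proof}

\section{Conclusion and open questions}
Among deterministic algorithms, \GR is asymptotically optimal just below $f=m$ and just below $f=m/2$, and nowhere else. At both places, one additional favorite per job lowers the optimal ratio by a constant.

The main open question is the size of the jump at $f=m/2$. Our results only give $\frac52-\frac1m\le\rho(m,m/2)\le3-c$. It would also be interesting to know whether the bound $\Delta(m,f)=O(k^2/m^2)$ has the right order throughout the range $2\le k\le m/2$, and whether randomized algorithms show a similar jump at $f=m/2$.

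\appendix
\section{Postponed proof: the ratio of Greedy for all $m$ and $f$}\label{app}
We show that the ratio of \GR is at least $G(m,f)$ for all $1\le f\le m$, however ties are broken. As in the instance of \citet{CPX}, jobs of negligible size are used to fill non-favorite machines.

Fix $0<\gamma<1/f$. For $b=1,\dots,m-1$, choose a set $M_b$ of $f$ machines containing machine $b$. In round $b$, release $f$ jobs that take time $1/f$ on $M_b$ and $3$ elsewhere, followed by $k$ jobs that take time $\gamma$ on $M_b$ and $1/f$ elsewhere.

If all loads are equal before the round, \GR puts one job of the first kind on each machine of $M_b$, and one job of the second kind on each other machine. Every load thus grows by $1/f$. A last job that takes time $1$ on all machines brings the makespan to $\frac{m-1}{f}+1=G(m,f)$.

Offline, put round $b$ on machine $b$ and the last job on machine $m$. The makespan is at most $1+k\gamma$, and letting $\gamma\to0$ proves the claim.

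\end{document}
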